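# The Variational Gap as the Effective Dimension of Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) is usually preferred to Markov chain Monte Carlo (MCMC) when a quick, biased answer will do. Hoffman & Ma (2020) argued that a short Langevin chain should give an equally good answer in about as many steps. We prove such a guarantee. Let $\Delta$ be the KL divergence of the best Gaussian approximation to the target. We construct a discretization of Langevin dynamics whose bias is bounded in terms of $\Delta$ instead of the dimension $d$. On every strongly log-concave target with condition number $\kappa$, it reaches KL divergence $\eta\Delta+\varepsilon$ with $O\big(\frac{\kappa}{\eta}\log^3\frac{3d\kappa}{\eta\varepsilon}\big)$ gradient evaluations. The chain never computes the Gaussian approximation, and we assume no third derivatives. Analogous bounds hold without strong convexity, and for non-convex potentials under a log-Sobolev inequality. In contrast, every variational algorithm needs $\Omega(d)$ evaluations on some targets where the chain needs polylogarithmically many.

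## 1. Introduction

There are two standard ways to approximate a posterior $p\propto e^{-U}$ on $\mathbb R^d$ using gradients. Markov chain Monte Carlo (MCMC) simulates a process that converges to $p$. Variational inference (VI) fits a tractable distribution, most often a Gaussian. However long it runs, Gaussian VI cannot get below the *variational gap*

$$\Delta=\min_{q\text{ Gaussian}}\mathrm{KL}(q\|p),\tag{1}$$

which is the distance from the best evidence lower bound to the log evidence. The usual reason to accept this error is speed.

Hoffman & Ma (2020) questioned that reason. They observed that black-box VI (BBVI) and Langevin dynamics descend the same objective along closely related paths, and they recommended replacing BBVI by many short chains. Their rates for BBVI concern Gaussian targets. For other targets, their comparison rests on a continuous-time limit and on experiments. We take up the question this leaves open: *can a Markov chain always reach the final accuracy of BBVI in about the number of steps that BBVI is guaranteed to need?*

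The obstacle is dimension. Suppose $U$ is $L$-smooth and strongly convex, with condition number $\kappa$. With exact expectations, Gaussian VI converges in $\widetilde O(\kappa)$ steps of size $1/L$ (Diao et al., 2023). Dimension enters through gradient variance, which a larger batch reduces (Domke et al., 2023; Kim et al., 2026). The unadjusted Langevin algorithm with step size $h$, on the other hand, has KL bias of order $h^2d$ even on a standard Gaussian, where $\Delta=0$.

Better samplers use $\widetilde O(\kappa d^{1/5})$ gradients (Chen, Chewi, Lu & Zhang, 2026), or $d^{o(1)}$ when $\kappa\le2$ (OpenAI, 2026). A logarithmic number suffices for exactly Gaussian targets (Chewi et al., 2023), but no polylogarithmic bound holds for all strongly log-concave targets (Zhou & Suzuki, 2026). Dimension-free results use additional structure, such as a known Gaussian reference measure (Hairer et al., 2014) or a Hessian of bounded trace (Freund et al., 2022), or they use a weaker metric (Chen, Pedrotti & Whalley, 2026).

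We show that the cost of sampling is controlled by the error that VI makes. We establish the following.

- For every smooth, strongly log-concave target and all $\eta,\varepsilon\in(0,1]$, an explicit Langevin chain outputs a sample whose law $\nu$ satisfies
$$\mathrm{KL}(\nu\|p)\le\eta\Delta+\varepsilon\tag{2}$$
after $\widetilde O(\kappa/\eta)$ gradient evaluations. Dimension appears only in logarithms. A corresponding bound holds for every smooth log-concave target.
- Under a log-Sobolev inequality, with no convexity, the same chain achieves (2) with $\widetilde O(\kappa^2/\eta)$ evaluations. Here $\Delta$ is the global optimum of a variational problem that need not be convex.
- Any VI algorithm, with any variational family, needs $\Omega(d)$ evaluations to reach KL divergence $o(d)$ on some target with $\kappa=2$ and $\Delta=0$.

In particular, sampling to accuracy $\varepsilon$ costs $\widetilde O(\kappa(1+\Delta/\varepsilon))$ evaluations in the strongly log-concave case. To our knowledge, polylogarithmic dependence on $d$ was not previously known even for well-conditioned targets within KL divergence $1$ of an unknown Gaussian.

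## 2. Langevin as Implicit Local Variational Inference

Throughout, $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le L$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The letters $G,\xi$, with or without indices, denote fresh standard Gaussian vectors. We write $\mathcal W_2$ for the Wasserstein distance between laws, or between the laws of random vectors, and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

For a step size $h$, put $\lambda=hL$ and $p_h=p*\mathcal N(0,hI)$. Define the local target at $y$ by

$$\pi_y(z)\propto\exp\big(-\tfrac12|z|^2-f_y(z)\big),\qquad f_y(z)=U(y+\sqrt h\,z).\tag{3}$$

Then $\|\nabla^2f_y\|_{\rm op}\le\lambda$. If $y\sim p_h$ and $z\sim\pi_y$, then $y+\sqrt h z\sim p$. Alternating this draw with the addition of Gaussian noise gives the proximal sampler (Lee et al., 2021; Chen et al., 2022). As in OpenAI (2026), we approximate the draw and the added noise together, and we remove the noise at the end by shrinking $h$.

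### 2.1. The Chain

Fix an integer $K\ge1$ and let $\sigma=\sqrt{2/3}$. Let $(\rho_j,a_j)_{j=1}^K$ be the Gauss–Legendre nodes and weights on $[0,1]$. The weights are positive, and $\sum_ja_j\rho_j^k=1/(k+1)$ for $0\le k<2K$. Set

$$\beta=\sum_{j=1}^Ka_j\sqrt{1-\rho_j^2},\qquad a_+=-a_-=\tfrac12\sqrt{\tfrac34-\beta^2}.$$

The square root is real because $(\frac12,\beta)$ is an average of points on the unit circle.

One step from $y$, with current step size $h$, next step size $h'\in[\frac34h,h]$, and $f=f_y$, has three parts.

1. Starting from $w_0=0$, iterate
$$w_{k+1}=-\tfrac12w_k+\tfrac{\sqrt3}{4}\xi_k-\tfrac32\nabla f\big(w_k+\tfrac{\sqrt3}{2}\xi_k\big),\qquad 0\le k<K,\tag{4}$$
and set $u=w_K+\xi/\sqrt{12}$.
2. Form $v_j=u+\sigma\big(\rho_jG_1+\sqrt{1-\rho_j^2}\,G_2\big)$ for $1\le j\le K$, and $v_\pm=u\pm\sigma G_3$. Set
$$\widehat Z=G_1/\sigma-\sum_{j\in\{1,\dots,K,+,-\}}a_j\nabla f(v_j).\tag{5}$$
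3. Return $y+\sqrt h\,\widehat Z+\sqrt{h'-h/2}\;G_4$.

When $h'=h$, this is a Langevin step with noise variance $2h$ and averaged drift $-h\sum_ja_j\nabla U(y+\sqrt h v_j)$. It uses $2K+2$ gradients and $O(Kd)$ further arithmetic.

The full chain has parameters $(h,n,K)$ and a starting point $\theta_0$. Set $y_0=\theta_0+\sqrt h\,G$. Use step sizes $h_k=h$ for $k\le n$ and $h_{n+j}=(3/4)^jh$ for $1\le j\le K$. Obtain $y_{k+1}$ from $y_k$ by one step with sizes $(h_k,h_{k+1})$. The output is $y_{n+K}$, and $\nu$ denotes its law.

Recursion (4) is the integrator of Leimkuhler & Matthews (2013) applied to $\pi_y$. That integrator has no stationary bias on Gaussians. We will show that each $v_j$ is close to a draw from the best local Gaussian fit, although no fit is computed. The average (5) then corrects for the non-Gaussian part of $\pi_y$ to first order.

### 2.2. Gradient Noise and the Gap

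A small gap does not make $\nabla U$ nearly linear. Consider

$$U(\theta)=\sum_{i=1}^d\Big[\frac{\theta_i^2}{2}+\frac{\cos(d^{1/4}\theta_i)}{2\sqrt d}\Big].$$

Hoeffding's lemma gives $\Delta\le1/8$, yet the nonlinear part of $\nabla U$ has mean square of order $\sqrt d$. A pathwise comparison with a Gaussian chain therefore loses a power of $d$.

The law of the chain is much less sensitive than its path. For a function $F$ of a standard Gaussian vector $\omega$, with Hermite expansion $\sum_kF_k$ by degree, define

$$\|F\|_{\pm1}^2=\sum_{k\ge0}(k+1)^{\pm1}\|F_k\|^2.$$

**Lemma 1.** *Let $\Psi_0,\Psi_1$ be $L_0$-Lipschitz maps into $\mathbb R^d$, let $D=\Psi_1-\Psi_0$, and let $\tau>0$. Then*

$$\mathcal W_2\big(\Psi_0(\omega)+\tau G,\ \Psi_1(\omega)+\tau G\big)\le|\mathbb ED|+\sqrt2\,\frac{L_0}{\tau}\,\|D\|_{-1}.$$

For a scalar function $\psi$ we have $\|\nabla\psi\|_{-1}^2=\operatorname{Var}\psi$. So the lemma charges a gradient error only for the variance of the corresponding error in the log density, which the gap controls. The related idea that injected noise hides stochastic gradient noise appears in Das et al. (2023).

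## 3. Implications

**Gaussian families.** Every run of Gaussian BBVI has KL divergence at least $\Delta$, whatever its covariance structure, optimizer, batch size or length. Taking $\eta=1/4$ in (2), a single chain reaches $\Delta/2$ in $\widetilde O(\kappa)$ gradient evaluations whenever $\Delta\ge4\varepsilon$. Up to logarithms, this is the iteration bound for gradient-descent BBVI with an infinite batch. The chain does not need to know $\Delta$, and $\varepsilon$ can be taken polynomially small.

**Mixtures.** If $q=\sum_{i\le J}t_iq_i$ is a mixture of Gaussians, then

$$\mathrm{KL}(q\|p)=\sum_it_i\big[\mathrm{KL}(q_i\|p)-\mathrm{KL}(q_i\|q)\big]\ge\Delta-\log J.$$

Hence (2) implies $\mathrm{KL}(\nu\|p)\le\eta(\mathrm{KL}(q\|p)+\log J)+\varepsilon$ for all such $q$ at once.

**Parallel budgets.** Suppose $B$ gradients can be evaluated per round. Then $B$ chains give $B$ independent samples satisfying (2) in $\widetilde O(\kappa/\eta)$ rounds. By section 4.4, VI needs $\Omega(d/B)$ rounds on some targets with $\kappa=2$. So for well-conditioned problems with $B$ well below $d$, MCMC reaches the accuracy $\Delta+\varepsilon$ in fewer rounds in the worst case.

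With very large batches, momentum or preconditioning can still let BBVI use fewer rounds than our chain. Its total number of evaluations remains at least $\kappa^{1-o(1)}$ in the worst case (Park et al., 2026).

## 4. Convergence of MCMC and VI

We first bound the error of one step, then the error of the whole chain, and finally the cost of VI. Proofs are in the appendices.

### 4.1. Accuracy of a Single Step

Let $\|\nabla^2f\|_{\rm op}\le\lambda$ and $\pi\propto e^{-|z|^2/2-f}$. Call a Gaussian *admissible* if its precision matrix is $I+A$ with $\|A\|_{\rm op}\le\lambda$. We measure local non-Gaussianity by the log-variance loss (Richter et al., 2020):

$$\delta(f)=\inf_{\gamma\text{ admissible}}\operatorname{Var}_\gamma\log\frac\gamma\pi.\tag{6}$$

**Proposition 1.** *Let $\lambda\le c$, let $z\sim\pi$, and put $T(f)=e^{-cK}(\sqrt d+|\nabla f(0)|)$. The variables of section 2.1 satisfy*

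$$\mathcal W_2(u+\sigma G,\ z)\le C\big(\sqrt{\delta(f)}+T(f)\big),\tag{7}$$

$$\mathcal W_2\big(\widehat Z+\sqrt{1/8}\,G,\ z+\sqrt{5/8}\,G\big)\le C\big(\lambda\sqrt{\delta(f)}+T(f)\big).\tag{8}$$

The extra factor $\lambda$ in (8) is what lets the chain get below the variational gap.

### 4.2. Convergence for Log-Concave Targets

Write $R^2=\mathbb E_p|\theta-\theta_0|^2$.

**Theorem 1.** *Suppose $mI\preceq\nabla^2U\preceq LI$ with $m\ge0$. Let $n\ge1$, $\ell=\log(n+2)$ and $\varepsilon\in(0,1]$. If $hL\le c/\sqrt\ell$ and $K\ge C\log(2d\ell/\varepsilon)$, then*

$$\mathrm{KL}(\nu\|p)\le C\,\frac{e^{-mhn/4}R^2}{hn}+C\,hL\ell\,\Delta+\varepsilon.\tag{9}$$

Two known bounds for $m=0$ have the same shape. Gaussian VI with exact expectations has an $O(1/(hn))$ transient and the floor $\Delta$ (Diao et al., 2023). The averaged unadjusted Langevin algorithm has an $O(1/(hn))$ transient and the floor $hLd$ (Durmus et al., 2019). Theorem 1 replaces $d$ in the second bound by $\Delta$, up to a logarithm.

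**Corollary 1.** *Suppose also that $m>0$, $\kappa=L/m$, and $\theta_0$ is within $\sqrt{d/m}$ of the mode. For $\eta,\varepsilon\in(0,1]$, there are parameters depending only on $d,m,L,\eta,\varepsilon$ for which the chain achieves (2) with*

$$O\Big(\frac\kappa\eta\log^3\frac{3d\kappa}{\eta\varepsilon}\Big)$$

*gradient evaluations.*

For $m=0$, Theorem 1 gives (2) with $\widetilde O(1+LR^2/(\eta\varepsilon))$ evaluations.

### 4.3. Convergence for Non-Convex Potentials

Hoffman & Ma (2020) asked how their comparison extends to the non-convex potentials of Ma et al. (2019). Those targets satisfy a log-Sobolev inequality (LSI): for some $\alpha\in(0,L]$ and all laws $\zeta$,

$$2\alpha\,\mathrm{KL}(\zeta\|p)\le\mathbb E_\zeta|\nabla\log(\zeta/p)|^2.$$

**Theorem 2.** *Suppose $p$ satisfies this inequality, and let $\varepsilon\in(0,1]$. If $h\le c\alpha/L^2$ and $K\ge C\log(2d/(\alpha h\varepsilon))$, then*

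$$\mathrm{KL}(\nu\|p)\le C\,\frac{e^{-\alpha hn/4}R^2}{h}+C\,\frac{hL^2}{\alpha}\,\Delta+\varepsilon.$$

*With $\kappa=L/\alpha$, the chain therefore achieves (2) in $\widetilde O(\kappa^2/\eta)$ evaluations.*

The bias term is the one that Vempala & Wibisono (2019) obtain for the unadjusted algorithm, again with $\Delta$ in place of $d$.

### 4.4. Query Complexity of VI

By a VI algorithm we mean any randomized procedure that queries $(U,\nabla U)$ adaptively and then returns a distribution $q$, which makes no further use of $U$.

**Proposition 2.** *Let $d$ be even and $N<d/2$. For every VI algorithm making at most $N$ queries, there is a centered Gaussian target with $I\preceq\nabla^2U\preceq2I$ on which $\mathbb E\,\mathrm{KL}(q\|p)\ge(d-2N)/35$.*

The proof uses the rotational invariance argument familiar from matrix-vector query bounds (see Chewi et al., 2023). On the same targets, Corollary 1 gives KL divergence $\varepsilon$ after $O(\log^3(3d/\varepsilon))$ queries. VI must learn the covariance, whereas a chain only needs to apply it to the noise it draws.

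## 5. Discussion

For the targets considered here, the existence of a good Gaussian approximation makes sampling cheap, even when finding that approximation is expensive. When no good approximation exists, a chain of the same length still improves on the best one. This gives a general, finite-step justification for the advice of Hoffman & Ma (2020), provided the Langevin dynamics are discretized suitably.

The result has limits. It compares the methods in KL divergence, the objective of VI, and does not order their errors for each individual expectation. It compares the chain with the best that Gaussian BBVI can achieve, and does not say that the two trajectories stay close. We have not optimized constants or run experiments.

Two questions remain. One is whether momentum can reduce $\kappa$ to $\sqrt\kappa$ in Corollary 1. The other is whether the cost of sampling to accuracy $\varepsilon$ can be made subpolynomial in $\Delta/\varepsilon$ while staying polylogarithmic in $d$.

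## References

Altschuler, J. M. and Chewi, S. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Bobkov, S. G. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10, 2000.

Caffarelli, L. A. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

Chen, Y., Pedrotti, F., and Whalley, P. A. Dimension-free regimes for unadjusted Langevin in ridge-separable models: A subspace robust Wasserstein analysis. arXiv:2610.31431, 2026.

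Chewi, S. and Pooladian, A.-A. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 361, 2023.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

Cordero-Erausquin, D. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*, 69, 2017.

Das, A., Nagaraj, D., and Raj, A. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In *COLT*, 2023.

Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. In *ICML*, 2023.

Domke, J., Gower, R., and Garrigos, G. Provable convergence guarantees for black-box variational inference. In *NeurIPS*, 2023.

Durmus, A., Majewski, S., and Miasojedow, B. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 20, 2019.

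Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. In *FOCS*, 2018.

Freund, Y., Ma, Y.-A., and Zhang, T. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR*, 23, 2022.

Hairer, M., Stuart, A. M., and Vollmer, S. J. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 24, 2014.

Hoffman, M. and Ma, Y.-A. Black-box variational inference as distilled Langevin dynamics. In *ICML*, 2020.

Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. Stochastic gradient variational inference with Price's gradient estimator from Bures-Wasserstein to parameter space. arXiv:2602.18718, 2026.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

Leimkuhler, B. and Matthews, C. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.

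Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N., and Jordan, M. I. Sampling can be faster than optimization. *PNAS*, 116, 2019.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

Park, J. R., Jang, U., and Chen, Y. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

Richter, L., Boustati, A., Nüsken, N., Ruiz, F. J. R., and Akyildiz, Ö. D. VarGrad: A low-variance gradient estimator for variational inference. In *NeurIPS*, 2020.

Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

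## A. Proofs for a single step

In appendices A and B, $\lambda$ is below a sufficiently small absolute constant.

### A.1. Proof for Gaussian Smoothing

The norms $\|\cdot\|_1$ and $\|\cdot\|_{-1}$ are dual. They are unchanged by rotating $\omega$ or adding unused coordinates, and $\|F\|_1^2=\mathbb E|F|^2+\mathbb E\|\nabla F\|_F^2$.

Suppose $\omega=(\omega',\omega'')$ and $X=a(\omega')+B\omega''$, with $B$ a fixed invertible matrix. For any $\varphi$ with bounded Hessian,

$$\|\nabla\varphi(X)\|_{-1}^2\le\|B^{-1}\|_{\rm op}^2\;\mathbb E\operatorname{Var}(\varphi(X)\mid\omega').\tag{10}$$

Indeed, $\nabla\varphi(X)=B^{-\top}\nabla_{\omega''}[\varphi(X)]$. The degree of a Hermite polynomial in $\omega$ is at least its degree in $\omega''$. So (10) follows by applying $\|\nabla\psi\|_{-1}^2=\operatorname{Var}\psi$ with $\omega'$ fixed.

**Proof of Lemma 1** Let $\Psi_t=\Psi_0+tD$ and $X_t=\Psi_t(\omega)+\tau G$. The laws of $X_t$ solve the continuity equation with velocity $\mathbb E[D\mid X_t]$. The distance to be bounded is therefore at most $\int_0^1\|\mathbb E[D\mid X_t]\|\,dt$ (Ambrosio et al., 2008, Theorem 8.3.1).

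For a bounded scalar function $g$, put $\bar g(\omega)=\mathbb E[g(X_t)\mid\omega]$. Then

$$\nabla\bar g=\tau^{-1}(\nabla\Psi_t)^\top\mathbb E[G\,g(X_t)\mid\omega].$$

Bessel's inequality gives $\|\nabla\bar g\|\le(L_0/\tau)\|g(X_t)\|$. The Poincaré inequality gives $\|\bar g-\mathbb E\bar g\|_1\le\sqrt2\|\nabla\bar g\|$. Hence, for each coordinate $i$,

$$\big|\mathbb E[(D_i-\mathbb ED_i)g(X_t)]\big|=\big|\mathbb E[D_i(\bar g-\mathbb E\bar g)]\big|\le\sqrt2\,\frac{L_0}\tau\|D_i\|_{-1}\|g(X_t)\|.$$

Taking the supremum over $g$ bounds $\|\mathbb E[D_i\mid X_t]-\mathbb ED_i\|$. Squaring and summing over $i$ finishes the proof. □

### A.2. Proofs for the Local Target

Take $\gamma=\mathcal N(\mu,I)$ with $\mu$ the mode of $\pi$. Then $\nabla\log(\gamma/\pi)=\nabla f-\nabla f(\mu)$, so the Poincaré inequality gives $\delta(f)\le\lambda^2d$. It thus suffices to prove Proposition 1 with $\delta(f)$ replaced by $\delta=\operatorname{Var}_\gamma\log(\gamma/\pi)$, for each admissible $\gamma$ with $\delta\le d$.

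Fix an admissible $\gamma=\mathcal N(\mu,\Sigma)$, with $\Sigma^{-1}=I+A$, and put $\varphi=\log(\gamma/\pi)$. Then

$$\nabla f(z)=-\mu+A(z-\mu)+\nabla\varphi(z),\qquad\|\nabla^2\varphi\|_{\rm op}\le2\lambda.\tag{11}$$

For a standard Gaussian $x$, let $\psi(x)=\varphi(\mu+\Sigma^{1/2}x)$ and $F=\nabla\psi$. Define

$$s(x)=\int_0^1\mathbb E_GF\big(tx+\sqrt{1-t^2}\,G\big)\,dt=\sum_k\frac{F_k(x)}{k+1}.$$

The Jacobian $\nabla s$ is symmetric, with operator norm at most $C\lambda$. Also $\|s\|_1^2=\mathbb E[F\cdot s]=\|F\|_{-1}^2=\delta$.

**Lemma 2.** *For every admissible $\gamma$:*

*(a) $\delta\le3\,\mathrm{KL}(\gamma\|\pi)$.*

*(b) There is $z\sim\pi$ with $\|z-\mu-\Sigma^{1/2}(x-s(x))\|\le C\lambda\sqrt\delta$. In particular, $\mathcal W_2(\gamma,\pi)\le C\sqrt\delta$.*

**Proof of Lemma 2** In the coordinates $x$, the law $\pi$ becomes $\tilde\pi=e^{-\psi}\mathcal N(0,I)$, and $\mathrm{KL}(\gamma\|\pi)=\mathbb E\psi$.

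(a) The map $x\mapsto x-s(x)$ is a diffeomorphism. By change of variables and the identity $\mathbb E[x\cdot s]=\mathbb E\operatorname{tr}\nabla s$,

$$0\le\mathrm{KL}(\operatorname{Law}(x-s)\|\tilde\pi)=\mathbb E\Big[\tfrac12|s|^2-\operatorname{tr}\nabla s-\log\det(I-\nabla s)+\psi(x-s)\Big].$$

The first three terms contribute at most $(\frac12+C\lambda)\|s\|_1^2$. By Taylor's theorem, the last contributes at most $\mathbb E\psi-\delta+C\lambda\delta$. Hence $\mathbb E\psi\ge(\frac12-C\lambda)\delta\ge\delta/3$.

(b) We use Caffarelli's theorem (Caffarelli, 2000; Chewi & Pooladian, 2023). If $\nabla^2V_0\preceq b_0I$ and $\nabla^2V_1\succeq b_1I\succ0$, then the optimal transport map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{b_0/b_1}$-Lipschitz.

Write the optimal map from $\mathcal N(0,I)$ to $\tilde\pi$ as $S(x)=x-s^*(x)$. Applying the theorem to $S$ and $S^{-1}$ shows that $\nabla s^*$ is symmetric with norm at most $C\lambda$ almost everywhere. For a Lipschitz vector field $g$, integration by parts under $\tilde\pi$ against $g\circ S^{-1}$ gives

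$$\mathbb E[(S+F(S))\cdot g]=\mathbb E\operatorname{tr}\big(\nabla g\,(I-\nabla s^*)^{-1}\big).$$

Expand the inverse as $I+\nabla s^*+(\nabla s^*)^2(I-\nabla s^*)^{-1}$. Using $\mathbb E[x\cdot g]=\mathbb E\operatorname{tr}\nabla g$ and $\langle s,g\rangle_1=\mathbb E[F\cdot g]$, we obtain

$$\langle s^*-s,g\rangle_1=\mathbb E[(F(S)-F(x))\cdot g]-\mathbb E\operatorname{tr}\big(\nabla g\,(\nabla s^*)^2(I-\nabla s^*)^{-1}\big).$$

The right side is at most $C\lambda\|s^*\|_1\|g\|_1$. Taking $g=s^*-s$ gives $\|s^*-s\|_1\le C\lambda(\sqrt\delta+\|s^*-s\|_1)$, and so $\|s^*-s\|_1\le C\lambda\sqrt\delta$. Set $z=\mu+\Sigma^{1/2}S(x)$. □

**Proof of Proposition 1** Write $T=T(f)$ and let $\bar u\sim\mathcal N(\mu,\Sigma-\sigma^2I)$.

*Step 1: the inner recursion.* Put $B=-\frac12I-\frac32A$, so that $\|B\|_{\rm op}\le0.6$. Put $z_k=w_k+\frac{\sqrt3}2\xi_k$. By (11), recursion (4) reads

$$w_{k+1}-\mu=B(w_k-\mu)+\tfrac{\sqrt3}2(I+B)\xi_k-\tfrac32\nabla\varphi(z_k).$$

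Let $w_k^0$ solve this recursion without its last term, starting from $0$. The linear recursion has stationary mean $\mu$ and stationary covariance

$$\tfrac34(I+B)(I-B)^{-1}=\Sigma-\tfrac34I.$$

Therefore $\mathcal W_2(w_k^0+\xi/\sqrt{12},\bar u)\le0.6^kM_0$, where $M_0=|\mu|+\sqrt d$.

Both recursions are $0.6$-Lipschitz in the state and in the current noise. So $w_k$ and $w_k^0$ are $C$-Lipschitz functions of $(\xi_0,\dots,\xi_{k-1})$, uniformly in $k$. Their difference is $-\frac32\sum_{i<k}B^{k-1-i}\nabla\varphi(z_i)$. Setting $r_k=\mathcal W_2(w_k+\xi/\sqrt{12},\bar u)$, Lemma 1 and the bound $|\mathbb ED|\le\|D\|_{-1}$ give

$$r_k\le0.6^kM_0+C\sum_{i<k}0.6^{k-1-i}\|\nabla\varphi(z_i)\|_{-1}.$$

Split $\frac{\sqrt3}2\xi_i=\xi'/\sqrt{12}+\sigma\xi''$, and define $g(a)=(\operatorname{Var}\varphi(a+\sigma\xi''))^{1/2}$. The Poincaré inequality shows that $g$ is $2\lambda$-Lipschitz. Since $\bar u+\sigma\xi''\sim\gamma$, we have $\mathbb Eg(\bar u)^2\le\delta$. By (10),

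$$\|\nabla\varphi(z_i)\|_{-1}\le\sigma^{-1}\|g(w_i+\xi'/\sqrt{12})\|\le C(\sqrt\delta+\lambda r_i).$$

For small $\lambda$, induction now gives $r_k\le2(0.7)^kM_0+C\sqrt\delta$.

Averaging (11) under $\gamma$ gives $\mu=\mathbb E_\gamma\nabla\varphi-\mathbb E_\gamma\nabla f$. Hence

$$|\mu|\le C\sqrt\delta+|\nabla f(0)|+\lambda(|\mu|+2\sqrt d).$$

It follows that $\mathcal W_2(u,\bar u)=r_K\le C(\sqrt\delta+T)$. Together with Lemma 2(b), this proves (7).

*Step 2: the linear part of the output.* Since $\sum_j|a_j|\le2$, the variable $\widehat Z$ is $2\lambda$-Lipschitz in $u$. Since $u$ is independent of $G_1,G_2,G_3$, we may replace $u$ by $\bar u$ at a cost of $C\lambda(\sqrt\delta+T)$ in $\mathcal W_2$. After this replacement every $v_j$ has law $\gamma$. So does

$$\bar v=\sum_ja_jv_j=\bar u+\sigma\big(\tfrac12G_1+\beta G_2+2a_+G_3\big),$$

because $\frac14+\beta^2+4a_+^2=1$. By (11), $\widehat Z=Z-Q$, where

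$$Z=\mu+G_1/\sigma-A(\bar v-\mu),\qquad Q=\sum_ja_j\nabla\varphi(v_j).$$

The vector $Z$ is Gaussian with mean $\mu$ and covariance $\frac32I-A+A^2\Sigma=\Sigma+\frac12I$.

On the exact side, Lemma 2(b) shows that $z+G'/\sqrt2$ is within $C\lambda\sqrt\delta$ of $Z'-Q'$, where

$$Z'=\mu+\Sigma^{1/2}x+G'/\sqrt2,\qquad Q'=\Sigma^{1/2}s(x).$$

The vectors $Z$ and $Z'$ have the same law.

*Step 3: averaging the nonlinear parts.* Standardize by setting $X=(\Sigma+\frac12I)^{-1/2}(Z-\mu)$ and $x_j=\Sigma^{-1/2}(v_j-\mu)$. With the convention $\rho_\pm=0$, their cross-covariance is

$$\Gamma_j=\Sigma^{-1/2}\big(\rho_jI-\operatorname{Cov}(v_j,\bar v)A\big)(\Sigma+\tfrac12I)^{-1/2}.$$

The matrix $\operatorname{Cov}(v_j,\bar v)$ is $\Sigma$ plus a bounded multiple of $I$. So $\Gamma_j$ is diagonal in an eigenbasis of $A$, and $\|\Gamma_j-\sigma\rho_jI\|_{\rm op}\le C\lambda$. In particular, $\|\Gamma_j\|_{\rm op}\le0.9$.

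Condition on $X$. The remaining randomness is a standard Gaussian vector $\omega_\perp$, and $x_j=\Gamma_jX+(I-\Gamma_j^2)^{1/2}\omega_j$, where $\omega_j$ consists of $d$ orthonormal coordinates of $\omega_\perp$. As a function of $\omega_\perp$, the vector $Q$ is $C\lambda$-Lipschitz. By (10), its $\|\cdot\|_{-1}$ norm is at most

$$C\sum_j|a_j|\operatorname{Var}(\psi(x_j)\mid X)^{1/2},$$

and this quantity has mean square at most $C\delta$.

Apply Lemma 1 conditionally on $X$, with $\Psi_0=Z-\mathbb E[Q\mid X]$ and $\Psi_1=Z-Q$. Their difference has conditional mean zero. Averaging the squared distances over $X$ gives

$$\mathcal W_2\big(Z-Q+G/\sqrt8,\ Z-\mathbb E[Q\mid X]+G/\sqrt8\big)\le C\lambda\sqrt\delta.$$

The same bound holds for $Z'$, $Q'$ and the standardization $X'$ of $Z'$. Indeed, $Q'$ is $C\lambda$-Lipschitz, $\|Q'\|\le C\sqrt\delta$, and the $L^2$ norm dominates $\|\cdot\|_{-1}$. The cross-covariance of $x$ and $X'$ is $\Gamma'=\Sigma^{1/2}(\Sigma+\frac12I)^{-1/2}$, which is within $C\lambda$ of $\sigma I$.

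*Step 4: comparing the averages.* Couple the two sides by $X=X'$. Write $P_\Gamma F(X)=\mathbb E_GF(\Gamma X+(I-\Gamma^2)^{1/2}G)$. Then

$$\mathbb E[Q\mid X]=\Sigma^{-1/2}\sum_ja_jP_{\Gamma_j}F,\qquad\mathbb E[Q'\mid X']=\Sigma^{1/2}P_{\Gamma'}s.$$

In an eigenbasis of $A$, the operator $P_{\Gamma_j}$ multiplies each product Hermite polynomial of degree $k$ by a product of $k$ eigenvalues of $\Gamma_j$. This multiplier is at most $0.9^k$ in absolute value. It differs from $(\sigma\rho_j)^k$ by at most $C\lambda k\,0.9^{k-1}\le C\lambda/\sqrt{k+1}$. The same holds for $P_{\Gamma'}$, with $\sigma^k$ in place of $(\sigma\rho_j)^k$.

Recall that $\sum_k\|F_k\|^2/(k+1)=\delta$ and $\|\Sigma^{\pm1/2}-I\|_{\rm op}\le C\lambda$. Up to $L^2$ errors of size $C\lambda\sqrt\delta$, the two conditional expectations are therefore

$$\sum_k\sigma^k\Big(\sum_{j=1}^Ka_j\rho_j^k\Big)F_k\qquad\text{and}\qquad\sum_k\frac{\sigma^k}{k+1}F_k.$$

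The terms indexed by $+$ and $-$ have cancelled. The coefficients agree for $k<2K$. For $k\ge2K$ they differ by at most $\sigma^k\le Ce^{-cK}/\sqrt{k+1}$. The remaining error is thus at most $Ce^{-cK}\sqrt\delta\le CT$. Summing the errors from steps 2–4 proves (8). □

## B. Proofs for convergence of the chain

### B.1. From the Global Gap to the Local Gap

The chain need not visit the region where the optimal Gaussian has its mass. The next lemma shows that the local targets it does visit are nevertheless nearly Gaussian.

For a differentiable convex $V$, let $D_V(x,x^*)=V(x)-V(x^*)-\nabla V(x^*)\cdot(x-x^*)$. We use the following transport inequality (Bobkov & Ledoux, 2000; Cordero-Erausquin, 2017). If $\zeta^*\propto e^{-V}$ with $V$ convex and $\nabla V$ Lipschitz, then every law $\zeta$ has a coupling $(x,x^*)$ with $\zeta^*$ such that

$$\mathbb ED_V(x,x^*)\le\mathrm{KL}(\zeta\|\zeta^*).\tag{12}$$

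We also use two standard facts. An $\alpha$-strongly log-concave law satisfies the LSI with constant $\alpha$. That LSI implies Talagrand's inequality $\mathcal W_2^2\le(2/\alpha)\mathrm{KL}$ (Otto & Villani, 2000).

**Lemma 3.** *Let $H=\mathrm{KL}(\zeta\|p_h)$. If $U$ is convex, then $\mathbb E_{y\sim\zeta}\delta(f_y)\le C(\Delta+\lambda H)$. If $p$ satisfies the LSI, $\kappa=L/\alpha$ and $\lambda\kappa\le1$, then $\mathbb E_{y\sim\zeta}\delta(f_y)\le C(\Delta+\lambda\kappa H)$.*

**Proof of Lemma 3** The minimum in (1) is attained, since sublevel sets of $\mathrm{KL}(\cdot\|p)$ are weakly compact and degenerate Gaussians have infinite divergence. Let $q$ be a minimizer. Stationarity in the covariance shows that its precision is $\mathbb E_q\nabla^2U\preceq LI$.

Define $q_h$ and $\gamma_y$ from $q$ as $p_h$ and $\pi_y$ were defined from $p$. Each $\gamma_y$ is then an admissible Gaussian. The chain rule for KL divergence gives

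$$\Delta=\mathrm{KL}(q_h\|p_h)+\mathbb E_{\tilde y\sim q_h}\mathrm{KL}(\gamma_{\tilde y}\|\pi_{\tilde y}).\tag{13}$$

Up to a constant, $\log(\gamma_{\tilde y}/\pi_y)=\log(\gamma_{\tilde y}/\pi_{\tilde y})+f_y-f_{\tilde y}$. By Lemma 2(a) and the Poincaré inequality, for all $y$ and $\tilde y$,

$$\delta(f_y)\le6\,\mathrm{KL}(\gamma_{\tilde y}\|\pi_{\tilde y})+2\,\mathbb E_{\gamma_{\tilde y}}|\nabla f_y-\nabla f_{\tilde y}|^2.\tag{14}$$

For $\tilde y\sim q_h$, the first term has expectation at most $6\Delta$. We bound the second under a suitable coupling with $y\sim\zeta$.

*The LSI case.* The second term is at most $2\lambda L|y-\tilde y|^2$. The convolution $p_h$ satisfies the LSI with constant $\alpha/(1+\alpha h)\ge\alpha/2$. Talagrand's inequality and (13) give $\mathcal W_2^2(\zeta,q_h)\le8(H+\Delta)/\alpha$. An optimal coupling proves the claim.

*The convex case.* The function $U_h=-\log p_h$ is convex and $L$-smooth, and $\sqrt h\,\nabla U_h(y)=\mathbb E_{\pi_y}\nabla f_y$. Fix $y,y^*$ and write $D=D_{U_h}(y,y^*)$. Apply (12) with $V=|\cdot|^2/2+f_{y^*}$. This gives $z\sim\pi_y$ and $z^*\sim\pi_{y^*}$ with

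$$\mathbb ED_V(z,z^*)\le\mathrm{KL}(\pi_y\|\pi_{y^*})=\mathbb E[f_{y^*}(z)-f_y(z)]+U_h(y)-U_h(y^*).$$

Adding $\mathbb E[f_y(z)-f_{y^*}(z)]-\nabla U_h(y^*)\cdot(y-y^*)$ to both sides yields

$$\mathbb E\Big[D_U(y+\sqrt hz,\ y^*+\sqrt hz^*)+\tfrac12|z-z^*|^2\Big]\le D.$$

A convex $L$-smooth function satisfies $|\nabla U(x)-\nabla U(x^*)|^2\le2LD_U(x,x^*)$. Hence $\|\nabla f_y(z)-\nabla f_{y^*}(z^*)\|^2\le2\lambda D$ and $\|z-z^*\|^2\le2D$. Consequently,

$$\mathbb E_{\pi_{y^*}}|\nabla f_y-\nabla f_{y^*}|^2\le C\lambda D,\qquad\mathcal W_2^2(\pi_y,\pi_{y^*})\le2D.\tag{15}$$

Now apply (12) twice to $p_h$ and glue the couplings along $y^*\sim p_h$. We obtain $y\sim\zeta$ and $\tilde y\sim q_h$ with $\mathbb ED_{U_h}(y,y^*)\le H$ and $\mathbb ED_{U_h}(\tilde y,y^*)\le\Delta$. The map $g=\nabla f_y-\nabla f_{\tilde y}$ is $2\lambda$-Lipschitz, so

$$\|g\|_{L^2(\gamma_{\tilde y})}\le\|g\|_{L^2(\pi_{y^*})}+2\lambda\mathcal W_2(\pi_{y^*},\pi_{\tilde y})+2\lambda\mathcal W_2(\pi_{\tilde y},\gamma_{\tilde y}).$$

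Bound the first two terms by (15), applied to $(y,y^*)$ and $(\tilde y,y^*)$. Bound the third by Talagrand's inequality and (13). This gives $\mathbb E\|g\|_{L^2(\gamma_{\tilde y})}^2\le C\lambda(H+\Delta)$, and (14) finishes the proof. □

### B.2. An Entropy Recursion

We record three elementary estimates. Write $\mathcal N_t=\mathcal N(0,tI)$. First, for any laws $\zeta',\zeta,\zeta_0$,

$$\mathrm{KL}(\zeta'*\mathcal N_t\|\zeta_0*\mathcal N_t)\le\mathrm{KL}(\zeta\|\zeta_0)+\frac{\mathcal W_2^2(\zeta',\zeta)}{2t}.\tag{16}$$

To see this, couple $x\sim\zeta$ and $x'\sim\zeta'$ optimally and let $x_0\sim\zeta_0$. Compare $(x,x'+\sqrt tG)$ with $(x_0,x_0+\sqrt tG)$ by the chain rule and convexity, and discard the first coordinate.

Second, smoothness gives $\mathbb E_pe^{-v\cdot\nabla U}\le e^{L|v|^2/2}$ for every $v$. Averaging over $v\sim\mathcal N_{1/(2L)}$ yields $\mathbb E_pe^{|\nabla U|^2/(4L)}\le2^{d/2}$. Since $\nabla U$ is $L$-Lipschitz, it follows that $\mathbb E_{p_h}e^{|\nabla U|^2/(8L)}\le2^d$. The Donsker–Varadhan inequality then gives

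$$\mathbb E_\zeta|\nabla U|^2\le8L\big(d+\mathrm{KL}(\zeta\|p_h)\big).\tag{17}$$

Third, $p_h(y)/p(y)\le\mathbb Ee^{-\sqrt h\nabla U(y)\cdot G+\lambda|G|^2/2}\le e^{\lambda d+h|\nabla U(y)|^2}$. With (17), this gives

$$\mathrm{KL}(\zeta\|p)\le C\,\mathrm{KL}(\zeta\|p_h)+C\lambda d.\tag{18}$$

At step size $h$, define the exact and approximate kernels

$$M(y)=\operatorname{Law}\big(y+\sqrt h(z+\sqrt{5/8}\,G)\big),\qquad\widehat M(y)=\operatorname{Law}\big(y+\sqrt h(\widehat Z+\sqrt{1/8}\,G)\big),$$

where $z\sim\pi_y$. Then $p_hM=p_{5h/8}$.

Let $\nu_k$ be the law of $y_k$, and put $H_k=\mathrm{KL}(\nu_k\|p_{h_k})$ and $\lambda_k=h_kL$. The law $\nu_{k+1}$ is $\nu_k\widehat M$ convolved with a Gaussian of variance $h_{k+1}-\frac58h_k\ge h_k/8$. By (17), $\mathbb ET(f_{y_k})^2\le Ce^{-cK}(d+H_k)$. So (8) and (16) give

$$H_{k+1}\le\mathrm{KL}(\nu_kM\|p_{5h_k/8})+C\lambda_k^2\,\mathbb E\delta(f_{y_k})+Ce^{-cK}(d+H_k).\tag{19}$$

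Also $H_0\le R^2/(2h)$, by (16).

We can now dispose of the last $K$ steps. The first term in (19) is at most $H_k$ by data processing. Under the hypotheses of either theorem, Lemma 3 gives

$$H_{k+1}\le(1+C\lambda_k^2+Ce^{-cK})H_k+C(\lambda_k^2\Delta+e^{-cK}d).$$

We have $\sum_{k\ge n}\lambda_k^2\le C\lambda^2$, and $Ke^{-cK}$ is bounded. Iterate from $n$ to $n+K$ and apply (18) at the final step size. After decreasing $c$, we obtain

$$\mathrm{KL}(\nu\|p)\le C\big(H_n+\lambda^2\Delta+e^{-cK}d\big).\tag{20}$$

It remains to bound $H_n$.

### B.3. Proofs for Log-Concave Targets

Summing (19) directly would lose a factor $\kappa$. We avoid this by using convexity to absorb the error in the mean of a step.

**Lemma 4.** *If $mI\preceq\nabla^2U\preceq LI$ with $m\ge0$, then for all $y,y^*$,*

$$\mathcal W_2^2\big(\widehat M(y),M(y^*)\big)\le\Big(1-\frac{mh}2\Big)|y-y^*|^2+Ch\big(\lambda\delta(f_y)+T(f_y)^2\big).$$

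**Proof of Lemma 4** Write $f=f_y$, $\delta=\delta(f)$, $T=T(f)$ and $b=(y-y^*)/\sqrt h$. Then $f_{y^*}=f(\cdot-b)$. Couple $v=u+\sigma G$ optimally with $z^*\sim\pi_{y^*}$, and put

$$P=\nabla f(v)-\nabla f(z^*-b),\qquad r=\mathcal W_2(v,\pi_y),\qquad r^*=\|v-z^*\|.$$

The LSI and Talagrand's inequality for $\pi_y$ give

$$\mathcal W_2(\pi_y,\pi_{y^*})\le\|\nabla f(z^*)-\nabla f_{y^*}(z^*)\|\le\|P\|+\lambda r^*.$$

Thus $r^*\le r+\|P\|+\lambda r^*$, and so $r^*\le2(r+\|P\|)$.

Each $v_j$ has the law of $v$, so $\mathbb E\widehat Z=-\mathbb E\nabla f(v)$. Integration by parts gives $\mathbb Ez^*=-\mathbb E\nabla f_{y^*}(z^*)$. The means of the two kernels therefore differ by $\sqrt h(b-\mathbb EP)$. Split the squared Wasserstein distance into its mean and centered parts, and bound the latter using (8):

$$h^{-1}\mathcal W_2^2\big(\widehat M(y),M(y^*)\big)\le|b-\mathbb EP|^2+2(\|P\|+\lambda r^*)^2+C(\lambda^2\delta+T^2).$$

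Co-coercivity and strong monotonicity of $\nabla f$ give

$$P\cdot(v-z^*+b)\ge\frac{|P|^2}{2\lambda}+\frac{mh}2|v-z^*+b|^2.$$

Using $|v-z^*+b|^2\ge\frac12|b|^2-|v-z^*|^2$ and $mh\le\lambda$, we deduce

$$|b-\mathbb EP|^2\le\Big(1-\frac{mh}2\Big)|b|^2-\frac{\|P\|^2}\lambda+\lambda(r^*)^2+2\|P\|r^*+\|P\|^2.$$

Substitute $r^*\le2(r+\|P\|)$. The terms involving $P$ or $r^*$ in the distance bound then sum to at most

$$-(\lambda^{-1}-C)\|P\|^2+4r\|P\|+C\lambda r^2\le C\lambda r^2.$$

Finally, $r^2\le C(\delta+T^2)$ by (7). □

**Proof of Theorem 1** We convert Lemma 4 into an entropy bound using a shifted divergence, following Feldman et al. (2018) and Altschuler & Chewi (2024). Define $\Phi_0=\mathrm{KL}(\cdot\|p_h)$ and, for $t>0$,

$$\Phi_t(\zeta')=\inf_\zeta\Big\{\mathrm{KL}(\zeta\|p_h)+\frac{\mathcal W_2^2(\zeta',\zeta)}{2t}\Big\}.$$

Put

$$\vartheta=\sqrt{1-mh/2},\qquad\chi_k=\lambda\Delta+e^{-cK}d+(\lambda^2+e^{-cK})H_k.$$

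For $k<n$ and any $\zeta$, Lemmas 3 and 4 give

$$\mathcal W_2^2(\nu_k\widehat M,\zeta M)\le\vartheta^2\mathcal W_2^2(\nu_k,\zeta)+Ch\chi_k.$$

Fix $t\ge0$ and let $t'=t+3h/8$. Let $\bar\zeta$ lie a fraction $3h/(8t')$ of the way along a Wasserstein geodesic from $\zeta M$ to $\nu_k\widehat M$. Use $\bar\zeta*\mathcal N_{3h/8}$ as the candidate in $\Phi_t(\nu_{k+1})$. When $t=0$, this candidate is $\nu_{k+1}$ itself.

Bound its divergence by (16), with intermediate law $\zeta M$ and reference law $p_hM$. Data processing, and the fact that convolution does not increase $\mathcal W_2$, give

$$\Phi_t(\nu_{k+1})\le\mathrm{KL}(\zeta\|p_h)+\frac{3h/8+t}{2t'^2}\,\mathcal W_2^2(\nu_k\widehat M,\zeta M).$$

Taking the infimum over $\zeta$,

$$\Phi_t(\nu_{k+1})\le\Phi_{t'/\vartheta^2}(\nu_k)+Ch\chi_k/t'.$$

Iterate this backward from time $l\le n$, starting at $t=0$. For $j=0,1,\dots$, the successive values of $t'$ are

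$$\frac{3h}8\sum_{i=0}^j\vartheta^{-2i}\ge\frac{3h}8(j+1)\vartheta^{-j}.$$

At time $0$, use $\Phi_t(\nu_0)\le R^2/(2t)$. With $g_l=\vartheta^l/(l+1)$, the result is

$$H_l\le C\frac{R^2}hg_l+C\sum_{k<l}\frac{\vartheta^{l-k}}{l-k}\chi_k,\qquad0\le l\le n.$$

The weights satisfy

$$\sum_{k<l}\frac{\vartheta^{l-k}}{l-k}\le C\ell,\qquad\sum_{k<l}\frac{\vartheta^{l-k}}{l-k}g_k=2g_l\sum_{i=1}^l\frac1i\le C\ell g_l.$$

The hypotheses make $\ell(\lambda^2+e^{-cK})$ smaller than any required absolute constant. Induction on $l$ therefore gives

$$H_l\le C\Big(\frac{R^2}hg_l+\ell\lambda\Delta+\ell e^{-cK}d\Big).$$

Take $l=n$, use $\vartheta^n\le e^{-mhn/4}$, and apply (20). The choice of $K$ makes the terms containing $d$ at most $\varepsilon$. □

**Proof of Corollary 1** Strong convexity gives $R^2\le4d/m$. Let $\Lambda=\log(3d\kappa/(\eta\varepsilon))$. Take

$$n=\lceil C_1\kappa\Lambda^2/\eta\rceil,\qquad h=\frac{c\eta}{L\ell},\qquad K=\lceil C_1\Lambda\rceil.$$

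Then $\ell\le C\Lambda\log C_1$, so $mhn\ge cC_1\Lambda/\log C_1$. For a large absolute constant $C_1$, Theorem 1 applies with accuracy $\varepsilon/2$. The first term of (9) is at most $\varepsilon/2$, and the second is at most $\eta\Delta$. The cost is $(n+K)(2K+2)=O(\kappa\Lambda^3/\eta)$. □

### B.4. Proof for Non-Convex Potentials

**Proof of Theorem 2** The kernel $M$ first applies a kernel that maps $p_h$ to $p$, and then adds Gaussian noise of variance $5h/8$. As noise of variance $t$ is added to both laws, their divergence decreases at half their relative Fisher information. Moreover, $p_t$ satisfies the LSI with constant $\alpha/(1+\alpha t)$. Integrating, as in Chen et al. (2022), gives

$$\mathrm{KL}(\nu_kM\|p_{5h/8})\le\frac{H_k}{1+5\alpha h/8}\le\Big(1-\frac{\alpha h}2\Big)H_k.$$

For $k<n$, inequality (19) and Lemma 3 now yield

$$H_{k+1}\le\Big(1-\frac{\alpha h}2+C\lambda^3\kappa+Ce^{-cK}\Big)H_k+C(\lambda^2\Delta+e^{-cK}d).$$

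Since $\alpha h=\lambda/\kappa$ and $\lambda\kappa\le c$, the choice of $K$ makes the coefficient of $H_k$ at most $1-\alpha h/4$. Hence

$$H_n\le e^{-\alpha hn/4}\frac{R^2}{2h}+C\lambda\kappa\Delta+C\frac{e^{-cK}d}{\alpha h},$$

and (20) gives the stated bound. For (2), apply it with accuracy $\varepsilon/2$, step size $h=c\eta\alpha/L^2$ and $n=\lceil\frac C{\alpha h}\log(2+\frac{R^2}{h\varepsilon})\rceil$. □

## C. Proof for the query complexity of VI

**Proof of Proposition 2** Let $U(\theta)=\frac12\theta^\top(I+P)\theta$, where $P$ is a uniformly random orthogonal projection of rank $d/2$. Fix the algorithm's random seed, and assume it makes exactly $N$ queries.

We maintain a $P$-invariant subspace $E$, initially zero, on which $P$ has been revealed. At a query $\theta$, choose a unit vector $v\perp E$ with $\theta\in E+\operatorname{span}(v)$. Reveal $Pv$, and add $Pv$ and $v-Pv$ to $E$. The revealed information determines the answer to the query.

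We claim that, given this information, $P|_{E^\perp}$ is a uniformly random projection of rank $\frac12\dim E^\perp$. Suppose this holds before a query. Almost surely $Pv$ and $v-Pv$ are both nonzero, so the query removes one dimension each from the range and the kernel. Orthogonal maps of the new $E^\perp$ fix everything revealed, and so preserve the conditional law. This proves the claim.

After $N$ queries, $\dim E^\perp=d-2N$, and the output $q$ is determined by the revealed information. Let $P'$ equal $P$ on $E$ and $I-P$ on $E^\perp$. Then $P'$ has the same conditional law as $P$. The corresponding targets $p,p'$ have precisions $1$ and $2$ interchanged in $d-2N$ orthogonal directions. By Jensen's inequality,

$$\mathrm{KL}(q\|p)+\mathrm{KL}(q\|p')\ge-2\log\int\sqrt{pp'}=(d-2N)\log\frac3{\sqrt8}.$$

Averaging over $P$ and the seed gives $\mathbb E\,\mathrm{KL}(q\|p)\ge\frac12(d-2N)\log(3/\sqrt8)>(d-2N)/35$. Some fixed $P$ therefore attains the claimed bound. □
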